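\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\A}{\mat{A}}
\newcommand{\G}{\mat{G}}
\newcommand{\I}{\mat{I}}
\newcommand{\M}{\mat{M}}
\newcommand{\mP}{\mat{P}}
\newcommand{\Q}{\mat{Q}}
\newcommand{\V}{\mat{V}}
\newcommand{\W}{\mat{W}}
\newcommand{\X}{\mat{X}}
\newcommand{\mPsi}{\mat{\Psi}}
\newcommand{\Xhat}{\widehat{\X}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Matrix Completion with the Wrong Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

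\begin{abstract}
In 1-bit matrix completion, the entries of an approximately low-rank $d\times d$ matrix are seen through a link function. Given $D$ observations per row, maximum likelihood with the correct link has mean squared error $O(D^{-1/2})$. We ask what the same kind of convex program achieves when the link is wrong, or is ignored as in standard least-squares matrix completion. With Gaussian measurements such a mistake costs only a constant. We show that in matrix completion its cost is governed by polynomial approximation of a scalar function $\phi$ that records the mismatch. Even with oracle tuning, the worst-case error is of order $D^{-1/(k+1)}$ if $\phi$ is a polynomial of degree $k$, and otherwise it decays more slowly than every power of $D$. For least squares it is $\exp(-\Theta(\sqrt{\log D}))$ on logistic data, $\exp(-(1+o(1))\sqrt{2\log D\log\log D})$ on probit data, and $(\log D)^{-\Theta(1)}$ on clipped data. Conversely, the rate detects whether $\phi$ is analytic or entire. For logistic data from a matrix of rank $r$, least squares needs $r^{\Theta(\log(1/\epsilon))}d$ observations to reach a fixed error $\epsilon$, whereas the requirement of maximum likelihood is linear in $r$. In particular, reducing five-star ratings to one bit and fitting the correct likelihood can outperform standard matrix completion of the full ratings by a superpolynomial factor in sample size.
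\end{abstract}

\section{Introduction}

Ratings and survey responses are rarely linear in the preferences that produce them. The 1-bit matrix completion model of Davenport, Plan, van den Berg and Wootters~\cite{DPBW} accounts for this by passing each entry of an unknown matrix $\M$ through a link function $f$, which gives the probability of a positive response. If $\M$ lies in a nuclear-norm ball and has bounded entries, constrained maximum likelihood estimates it with mean squared error $O(D^{-1/2})$ from $D$ observations per row, and this rate is minimax.

The same paper reports a curious experiment. On movie ratings, the 1-bit method beat standard matrix completion, although only the latter was shown the full five-star scale. The authors suggested that saturation at the ends of the scale was responsible. Their theory, however, covers neither the standard method on such data nor their own method with a link that is only roughly right. This leads to our question: ``How much is lost by completing a matrix with the wrong link?''

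We show that any nonlinear mismatch destroys the minimax rate, and that any nonpolynomial mismatch destroys every polynomial rate. Table~\ref{tab:rates} lists some consequences of our upper and lower bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Data & Fit & Worst-case squared error \\ \hline\hline
Logistic or probit bits & correct likelihood & $\Theta(D^{-1/2})$, from~\cite{DPBW} \\ \hline
Probit bits & least squares & $\exp(-(1+o(1))\sqrt{2\log D\log\log D})$ \\ \hline
Probit bits & logistic likelihood & $\exp(-\Theta(\sqrt{\log D}))$ \\ \hline
Logistic bits or five-star ratings & least squares & $\exp(-\Theta(\sqrt{\log D}))$ \\ \hline
Clipped entries, without noise & least squares & between $c(\log D)^{-5/2}$ and $C(\log D)^{-2}$ \\ \hline
\end{tabular}
\caption{\small\sl Error per entry of the nuclear-norm constrained fit, with the best choice of radius.\label{tab:rates}}
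\end{table}

\subsection{Matrix completion from nonlinear observations}

Much of the work following~\cite{DPBW} assumes a known link and varies the constraint or the sampling scheme~\cite{CZ,KLMS,BJ}. Ganti, Balzano and Willett~\cite{GBW} observed numerically that a steep link inflates the effective rank, and proposed to learn the link along with the matrix. Teshima et al.~\cite{TXSS} designed programs for clipped data. These papers give guarantees for new methods. Our concern is to determine how badly the existing ones can fail.

There are also reasons to expect standard methods to do well. Smooth functions of a fixed number of latent variables give nearly low-rank matrices~\cite{Ch,UT}; see~\cite{Bu} for the role of the latent dimension. For an analytic function in latent dimension $r$, Xu~\cite{Xu} bounds the error of singular value thresholding by $C_r(\log D)^r/D$. Xiang et al.~\cite{XZWSS} show that nuclear-norm completion is minimax, up to logarithms, over smooth models of fixed dimension. The class in~\cite{DPBW} has no fixed latent dimension, and we will see that this reverses the conclusion.

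\subsection{Misspecified links in regression and compressed sensing}

With a Gaussian design, least squares recovers the direction of a regression vector under an unknown monotone link~\cite{Br,LD}. Plan and Vershynin~\cite{PV} extended this to structured signals, including low-rank matrices, and showed that the link affects the error bound only through constants. Samples of single entries provide no such averaging. They behave more like kernel methods, which are known to learn a single neuron inefficiently~\cite{YS,KMS} and to acquire one polynomial degree at a time~\cite{GMMM}. Those lower bounds concern a kernel chosen in advance, while nuclear-norm minimization learns its features from the data.

\subsection{Entrywise functions of matrices}

We borrow two standard tools. Polynomials of inner products can be factored through tensor powers; this is used for sigmoids in~\cite{SSS}. In the other direction, composing a function on the Boolean cube with a balanced sign matrix turns its Fourier coefficients into singular values. That is the basis of Sherstov's pattern matrix method~\cite{Sh} and of the composition theorems in~\cite{SZ,LZ}. Matrices supported on few rows appear in lower bounds for the nuclear-norm ball in~\cite{FS,Ch}. Finally, our classification of rates is reminiscent of the theorems of Helson, Kahane, Katznelson and Rudin~\cite{HKKR}, in which analytic and entire functions arise as the functions operating on Fourier transforms.

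\subsection{Challenges}

The nuclear-norm ball contains matrices of every rank: a block of rank $N$ is allowed if it occupies about a fraction $1/N$ of the rows. The degree-$m$ part of a nonlinearity can raise the rank of this block to $N^m$. To obtain the rates in Table~\ref{tab:rates}, our upper bound therefore uses polynomials of different degrees on different parts of the matrix.

For the lower bound, it is not enough to show that the transformed matrix has a large nuclear norm, because the user may enlarge the radius of the constraint, even to the point of interpolating the data. We give a short deterministic argument that limits how much nuclear norm the solution spends on any set of rows. It applies to all radii at once and makes no use of the noise.

\subsection{Notation}

Matrices are written in bold. The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Scalar functions act on matrices entrywise. A function $F$ on $\{\pm1\}^t$ has the expansion $F(z)=\sum_{S\subset[t]}\widehat F(S)\prod_{l\in S}z_l$. The letters $c,C$ denote positive constants that may change from line to line.

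\subsection{Organization of the paper}

Section~\ref{sec:problem} sets up the model and the programs. Section~\ref{sec:main} states the upper and lower bounds, followed by their consequences for rates, exact rank and sign prediction. Section~\ref{sec:disc} describes what remains open. The appendix contains the proofs.

\section{The mismatched completion problem}\label{sec:problem}

\subsection{Observation model}

We use the class of~\cite{DPBW} in the square case. For $\alpha>0$ and $r\ge1$, let
\[
K=\{\M\in\mathbb R^{d\times d}:\ \|\M\|_*\le\alpha\sqrt r\,d,\ \|\M\|_\infty\le\alpha\}.
\]
It contains all matrices of rank at most $r$ with entries in $[-\alpha,\alpha]$. Each position belongs to the observed set $\Omega$ independently with probability $D/d$, where $2\le D\le d$. Thus the expected sample size is $n=Dd$. The responses $Y_{i,j}$ are independent of each other and of $\Omega$, and the law of $Y_{i,j}$ depends only on $M_{i,j}$. We write $\E_\mu$ for expectation when this entry equals $\mu$. In the 1-bit model, $Y=1$ with probability $f(\mu)$ and $Y=-1$ otherwise. The logistic link is $f(\mu)=e^\mu/(1+e^\mu)$ and the probit link is $f(\mu)=\Phi(\mu/\sigma)$.

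\subsection{Programs and their distortions}

Given a loss $\ell$, a bound $b>0$ and a radius $\tau\ge0$, consider
\begin{equation}\label{eq:program}
\Xhat_\tau\in\argmin_{\X}\sum_{(i,j)\in\Omega}\ell(X_{i,j},Y_{i,j})
\qquad\text{subject to}\qquad\|\X\|_*\le\tau d,\quad\|\X\|_\infty\le b.
\end{equation}
If there are several minimizers, we take one of least nuclear norm. We assume that $\ell(\cdot,y)$ is $L$-Lipschitz on $[-b,b]$. We also assume that there are a continuous function $\phi:[-\alpha,\alpha]\to[-b,b]$ and constants $\kappa_1,\kappa_2>0$ with
\begin{equation}\label{eq:curv}
\kappa_1(x-\phi(\mu))^2\le\E_\mu[\ell(x,Y)-\ell(\phi(\mu),Y)]\le\kappa_2(x-\phi(\mu))^2
\qquad(|x|\le b,\ |\mu|\le\alpha).
\end{equation}
We call $\phi$ the \emph{distortion}. The matrix that~\eqref{eq:program} tries to estimate is $\phi(\M)$.

\begin{example}[Standard matrix completion]\label{ex:ls}
Let $Y$ be bounded and $\ell(x,y)=(x-y)^2$. Then $\phi(\mu)=\E_\mu Y$, which is $2f(\mu)-1$ for 1-bit data. By \emph{five-star ratings} we mean $Y=1+\#\{k:\mu+Z\ge t_k\}$, where $t_1<\dots<t_4$ and $Z$ is standard logistic. Here $\phi(\mu)=1+\sum_kf(\mu-t_k)$ with $f$ logistic. By \emph{clipped entries} we mean $Y=\phi(\mu)=\max\{-1,\min\{1,\mu\}\}$, with $\alpha>1$.
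\end{example}

\begin{example}[Likelihood with the wrong link]\label{ex:link}
Let 1-bit data have a continuous link $f$ with values in $(0,1)$, and let $\ell$ be the negative log-likelihood of a logistic or probit link $g$. Then $\phi=g^{-1}\circ f$, provided that $[-b,b]$ contains its range. The middle term of~\eqref{eq:curv} is a Kullback--Leibler divergence between coins whose biases stay away from $0$ and $1$, so~\eqref{eq:curv} holds. The case $g=f$, $b=\alpha$, $\tau=\alpha\sqrt r$ is the estimator of~\cite{DPBW}.
\end{example}

We study the worst-case error when the radius is chosen with knowledge of $\M$:
\begin{equation}\label{eq:risk}
\risk(D)=\sup_{D\le d\le e^D}\ \sup_{\M\in K}\ \inf_{\tau\ge0}\ \frac1{d^2}\,\E\|\Xhat_\tau-\phi(\M)\|_F^2.
\end{equation}
The restriction $D\ge\log d$ is the customary one. Note that the program is judged against its own target and is not charged for the bias $\phi(\M)-\M$. If $\phi$ extends to a bi-Lipschitz bijection of $\mathbb R$, its error is comparable to that of $\phi^{-1}(\Xhat_\tau)$ as an estimate of $\M$. In Example~\ref{ex:link} it is also comparable to the squared Hellinger distance between the fitted and true distributions, averaged over the entries.

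\subsection{Approximately polynomial distortions}

For $m\ge1$, define
\begin{align*}
E_m&=\min_{\deg p<m}\ \max_{|x|\le\alpha}|\phi(x)-p(x)|,\\
\omega_m&=\max_{h\ge0,\ |x|+mh\le\alpha}\ \Big|2^{-m}\sum_{z\in\{\pm1\}^m}z_1\cdots z_m\,\phi\big(x+h(z_1+\dots+z_m)\big)\Big|.
\end{align*}
Thus $2^m\omega_m$ is the largest $m$th finite difference of $\phi$. The two sequences satisfy
\begin{equation}\label{eq:whitney}
\omega_m\le E_m\le6\cdot2^m\omega_m.
\end{equation}
The first inequality holds because $m$th differences annihilate polynomials of degree less than $m$. The second is Whitney's theorem with the constant of Sendov~\cite{Se}. In particular, $\omega_m=0$ exactly when $\phi$ is a polynomial of degree less than $m$.

\section{Main results}\label{sec:main}

\subsection{Recovery of the distorted matrix}

\begin{theorem}\label{thm:upper}
Let $D\ge\log d$ and put
\[
U=\sup_{m\ge2}\ E_m^2\min\Big\{1,\Big(\frac{r^m}{E_m^2D}\Big)^{\frac1{m+1}}\Big\},
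\]
where terms with $E_m=0$ are zero. There is a radius $\tau$, not depending on $\M$ or $d$, such that for every $\M\in K$,
\[
\frac1{d^2}\,\E\|\Xhat_\tau-\phi(\M)\|_F^2\le C\Big(U+\sqrt{\frac rD}\Big).
\]
The constant $C$ depends only on $L,\kappa_1,\kappa_2$ and $b$.
\end{theorem}

For an affine distortion $U=0$, and we get the rate of~\cite{DPBW}. For every continuous distortion, Weierstrass's theorem gives $U\to0$ as $D\to\infty$. So a program with the wrong link is still consistent for its target.

\subsection{Could better tuning help?}

The next theorem shows that each term of $U$ reflects a real obstruction.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ satisfy $\omega_m>0$, and suppose that $d\ge128\cdot4^m\,rb^2D/\omega_m^2$. There is a matrix $\M\in K$ for which, with probability at least $3/4$,
\[
\inf_{\tau\ge0}\frac1{d^2}\|\Xhat_\tau-\phi(\M)\|_F^2\ge\frac{\omega_m^2}{384}\min\Big\{1,\Big(\frac{\omega_m^2r^m}{b^2D}\Big)^{\frac1{m+1}}\Big\}.
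\]
\end{theorem}

For fixed $m$ and $r$, the condition on $d$ asks only that the observed fraction of entries be below a constant. The infimum is inside the probability, so the radius may depend on both the data and $\M$.

\begin{remark}[Other forms of the program]\label{rem:forms}
The standard method tested in~\cite{DPBW} minimizes $\|\X\|_*$ subject to $\sum_\Omega(X_{i,j}-Y_{i,j})^2\le\delta$, with no entrywise constraint. If $|Y|\le b$, Theorem~\ref{thm:lower} and the lower bounds in Corollaries~\ref{cor:models} and~\ref{cor:rank} hold for this program too, simultaneously for all $\delta\ge0$. They also hold for least squares with any penalty $\lambda\|\X\|_*$, $\lambda>0$. See Section~\ref{sec:pflower}.
\end{remark}

\subsection{Rates of convergence}

In this subsection the model, the loss, $b$ and $r$ are fixed, and constants may depend on them.

\begin{theorem}\label{thm:class}
Suppose that $\phi$ is not constant, and let $D\to\infty$.
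\begin{enumerate}
\item[(a)] If $\phi$ is a polynomial of degree $k$, then $\risk(D)=\Theta(D^{-1/(k+1)})$. If it is not a polynomial, then $D^\epsilon\risk(D)\to\infty$ for every $\epsilon>0$. In particular, $\risk(D)=O(D^{-1/2})$ if and only if $\phi$ is affine.
\item[(b)] If $\phi$ is analytic on $[-\alpha,\alpha]$, then $\risk(D)=O(e^{-c\sqrt{\log D}})$ for some $c>0$. Conversely, such a bound implies that $\phi$ is analytic on $(-\alpha,\alpha)$.
\item[(c)] The bound in (b) holds for every $c>0$ if and only if $\phi$ extends to an entire function.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:models}
The following hold as $D\to\infty$.
\begin{enumerate}
\item[(a)] For least squares on logistic bits or five-star ratings, and for the logistic likelihood on probit bits,
\[
\risk(D)=\exp\big(-\Theta(\sqrt{\log D})\big).
\]
\item[(b)] For least squares on probit bits,
\[
\risk(D)=\exp\big(-(1+o(1))\sqrt{2\log D\log\log D}\big).
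\]
\item[(c)] For least squares on clipped entries, $c(\log D)^{-5/2}\le\risk(D)\le C(\log D)^{-2}$.
\end{enumerate}
\end{corollary}

\begin{remark}[One bit against five stars]
For five-star ratings, the sign of $Y-3.5$ follows the 1-bit model with link $f(\cdot-t_3)$. Maximum likelihood on these signs reaches error $\epsilon$ with $O(\epsilon^{-2}+\log d)$ observations per row. Standard matrix completion of the original ratings requires $\exp(c\log^2(1/\epsilon))$ in the worst case. Discarding most of the scale leaves the rate intact, while discarding the link does not.
\end{remark}

\begin{remark}[Saturation]
On clipped entries, least squares requires $\exp(c\epsilon^{-2/5})$ observations per row, even without noise. The data are not at fault. The matching loss $\ell(x,y)=\int_0^x\phi-xy$ of~\cite{AHW} is convex, and its expectation at $x$ exceeds that at $\mu$ by at least $\frac12(\phi(x)-\phi(\mu))^2$. With this loss, $b=\alpha$ and $\tau=\alpha\sqrt r$, Lemma~\ref{lem:erm} shows that $\phi(\Xhat_\tau)$ estimates $\phi(\M)$ with error $O(\sqrt{r/D})$. So the mechanism suggested in~\cite{DPBW} can produce an exponential gap in sample size.
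\end{remark}

\subsection{Exactly low-rank matrices}

The loss does not come from relaxing rank to nuclear norm. For exactly low-rank matrices it appears in the dependence on $r$.

\begin{corollary}\label{cor:rank}
Fix $m\ge1$ with $\omega_m>0$. Suppose that $r\ge2m$, $d\ge(2r)^{m+1}$, and
\[
D\le\frac{\omega_m^2}{32b^2}\Big(\frac r{4m}\Big)^m.
\]
Then there is $\M\in K$ of rank at most $r$ for which, with probability at least $3/4$, every radius gives $d^{-2}\|\Xhat_\tau-\phi(\M)\|_F^2\ge\omega_m^2/32$. On the other hand, if $D/r^m\to\infty$, then $\risk(D)\le CE_{m+1}^2+o(1)$, with $C$ as in Theorem~\ref{thm:upper}.
\end{corollary}

Thus each further degree of $\phi$ costs a factor of $r$ in sample size. In the models of Corollary~\ref{cor:models}(a), we will show that $\omega_m$ and $E_m$ are both $e^{-\Theta(m)}$. For small fixed $\epsilon$ and large $r$, reaching error $\epsilon$ on all bounded matrices of rank $r$ therefore takes $n=r^{\Theta(\log(1/\epsilon))}d$ observations, in the range $D\ge\log d$. The correct likelihood needs $O(rd/\epsilon^2)$.

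\subsection{Prediction of signs}

The experiment in~\cite{DPBW} scored predicted signs. One might hope that least squares gets these right despite its squared error, or that a monotone recalibration would repair its output. In fact it can put the entries in the wrong order.

\begin{theorem}\label{thm:sign}
Consider least squares on logistic or probit bits, with $b\ge2$. There are constants $\gamma,C>0$, depending only on $f,\alpha,b$, for which the following holds. Let $N$ be a power of two, $r=2N+1$, and let $d$ be a multiple of $8N^2$. There is a matrix $\M$ of rank at most $r$, with $\gamma\le|M_{i,j}|\le\alpha$ for all $i,j$, such that whenever $\log d\le D\le r^2$ and $\tau\ge1$,
\[
\frac1{d^2}\,\E\,\#\{(i,j):(\Xhat_\tau)_{i,j}M_{i,j}<0\}\ge\frac14-\frac{C\tau}{\sqrt D}.
\]
For any other decision threshold in place of zero, the bound holds with $1/8$ in place of $1/4$. The correct likelihood has an expected fraction of sign errors at most $C\sqrt{r/D}$.
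\end{theorem}

Hence for $r\ll D\le r^2$ the 1-bit method gets nearly all signs right, while least squares misses about a quarter of them or more. Unlike Theorem~\ref{thm:lower}, this statement is informative only for $1\le\tau\le c\sqrt D$. For larger radii the usual generalization bound (Lemma~\ref{lem:erm}) no longer tends to zero.

\section{Discussion}\label{sec:disc}

The minimax rate of 1-bit matrix completion depends on using the link correctly up to an affine change of variable. Otherwise the error of the convex program is determined by how well polynomials approximate the distortion. These are worst-case statements about the programs~\eqref{eq:program}. They show that an advantage like the one observed in~\cite{DPBW} can be very large, but they do not establish its cause on any particular data set, and they do not apply to methods that learn the link.

Two quantitative gaps remain. We have not determined the constant in the exponent of Corollary~\ref{cor:models}(a), where the factor $2^m$ in~\eqref{eq:whitney} matters, or the exact power of the logarithm in Corollary~\ref{cor:models}(c). We also do not know whether Theorem~\ref{thm:sign} extends to radii large enough to interpolate the data.

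\appendix
\section{Proofs of the main results}

Throughout, $\mP=\phi(\M)$. We use three classical facts from approximation theory~\cite{DL}. A polynomial $q$ of degree at most $m$ that is bounded by $1$ on $[-1,1]$ satisfies
\begin{equation}\label{eq:bern}
|q(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^m\qquad(z\in\mathbb C).
\end{equation}
By Bernstein's theorem, $\limsup E_m^{1/m}<1$ if and only if $\phi$ is analytic on $[-\alpha,\alpha]$, and $E_m^{1/m}\to0$ if and only if $\phi$ is entire. By Jackson's theorem, $E_m=O(1/m)$ for Lipschitz $\phi$.

\subsection{Proof of Theorem~\ref{thm:upper}}

The statistical part follows~\cite{DPBW}. For a deterministic matrix $\X$, set
\[
\mathcal E(\X)=\frac1{d^2}\sum_{i,j}\E[\ell(X_{i,j},Y_{i,j})-\ell(0,Y_{i,j})].
\]

\begin{lemma}\label{lem:erm}
Let $\ell$ be any $L$-Lipschitz loss and let $D\ge\log d$. If $\A$ is feasible for~\eqref{eq:program}, then $\E\,\mathcal E(\Xhat_\tau)\le\mathcal E(\A)+CL\tau/\sqrt D$, with $C$ absolute.
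\end{lemma}

\begin{proof}
Let $\mathcal L(\X)=\sum_\Omega[\ell(X_{i,j},Y_{i,j})-\ell(0,Y_{i,j})]$, whose mean is $n\mathcal E(\X)$. Since $\mathcal L(\Xhat_\tau)\le\mathcal L(\A)$, we have $n(\mathcal E(\Xhat_\tau)-\mathcal E(\A))\le2\sup|\mathcal L-n\mathcal E|$, with the supremum over the feasible set. Let $\mat\Xi$ have independent random signs on $\Omega$ and zeros elsewhere. Symmetrization and contraction~\cite[Lemma 6.3 and Theorem 4.12]{LT}, followed by duality of the nuclear and operator norms, give
\[
\E\sup|\mathcal L-n\mathcal E|\le4L\tau d\,\E\|\mat\Xi\|.
\]
Finally, $\E\|\mat\Xi\|\le C(\sqrt D+\sqrt{\log d})$ by Seginer's theorem~\cite{Seg}, as computed in the proof of~\cite[Lemma 1]{DPBW}. Divide by $n=Dd$.
\end{proof}

The main step is to find a good feasible matrix. Rescaling $\M$ and $\X$, we assume in this subsection that $\alpha=b=1$. This changes $U$ by a factor bounded above and below in terms of $b$.

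\begin{lemma}\label{lem:approx}
For each $\M\in K$ there is a matrix $\A$ with
\[
\|\A\|_\infty\le1,\qquad\|\A\|_*\le(\sqrt r+384\sqrt D\,U)\,d,\qquad\|\A-\mP\|_F^2\le2304\,Ud^2.
\]
\end{lemma}

Given this, take $\tau=\sqrt r+384\sqrt D\,U$. By~\eqref{eq:curv} and Lemma~\ref{lem:erm},
\[
\frac{\kappa_1}{d^2}\E\|\Xhat_\tau-\mP\|_F^2\le\E\,\mathcal E(\Xhat_\tau)-\mathcal E(\mP)\le2304\kappa_2U+CL\big(\sqrt{r/D}+384U\big),
\]
which is Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We first sort the entries by the lengths of their factors. The singular value decomposition gives $M_{i,j}=\sqrt r\langle u_i,v_j\rangle$ with $\sum_i\|u_i\|_2^2\le d$ and $\sum_j\|v_j\|_2^2\le d$. Define the level of row $i$ as the least integer $a\ge1$ with $\|u_i\|_2^2\le2^a$, and likewise for columns. Let $\mu_a$ and $\nu_a$ be the fractions of rows and columns of level $a$. A row of level $a$ has $2^a\le2+2\|u_i\|_2^2$, so $\sum_a2^a\mu_a\le4$, and similarly $\sum_a2^a\nu_a\le4$. For $s\ge2$, let $\Gamma_s$ be the set of positions whose two levels sum to $s$. Then
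\begin{equation}\label{eq:levels}
\sum_s2^s|\Gamma_s|\le16d^2,\qquad\sum_{a+a'=s}\sqrt{\mu_a\nu_{a'}}\le4\cdot2^{-s/2},
\end{equation}
the second by the Cauchy--Schwarz inequality.

We have $M_{i,j}^k=r^{k/2}\langle u_i^{\otimes k},v_j^{\otimes k}\rangle$. On the block with levels $a+a'=s$, this entrywise power therefore has nuclear norm at most $d\sqrt{\mu_a\nu_{a'}}\,(r2^s)^{k/2}$. Let $q$ have degree at most $m$, and write $\|q\|$ for its maximum modulus on $[-1,1]$. By~\eqref{eq:bern} and Cauchy's estimate on the unit circle, its coefficients are at most $3^m\|q\|$ in modulus. Summing over $k\le m$ and over blocks, and using $r2^s\ge4$ and~\eqref{eq:levels}, we get
\begin{equation}\label{eq:polynuc}
\|q(\M)|_{\Gamma_s}\|_*\le8d\cdot3^mr^{m/2}2^{s(m-1)/2}\|q\|.
\end{equation}
Here the restriction sets all entries outside $\Gamma_s$ to zero.

Next we choose a degree for each level. Divide a best approximation to $\phi$ of degree less than $m$ by $1+E_m$, and call the result $p_m$. Then $\|p_m\|\le1$ and $\|p_m-\phi\|\le2E_m$. The difference $q_m=p_{m+1}-p_m$ has degree at most $m$ and $\|q_m\|\le4E_m$. Put
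\[
\theta_m=\Big(\frac{r^m}{E_m^2D}\Big)^{\frac1{m+1}}\in(0,\infty],\qquad m(s)=\min\{m\ge2:\ 36\cdot2^s\theta_m>1\}.
\]
The minimum exists because $\theta_m\ge D^{-1/(m+1)}$. On $\Gamma_s$ define
\[
\A=p_{m(s)}(\M)=p_2(\M)+\sum_{2\le m<m(s)}q_m(\M).
\]
Clearly $\|\A\|_\infty\le1$. Since $36\cdot2^s\min\{1,\theta_{m(s)}\}\ge1$, each position in $\Gamma_s$ has squared error at most $4E_{m(s)}^2\le144\cdot2^sU$. Now~\eqref{eq:levels} gives the Frobenius bound.

It remains to bound the nuclear norm. The absolute values of the two coefficients of $p_2$ sum to at most $1$, so $\|p_2(\M)\|_*\le\sqrt r\,d$. The polynomial $q_m$ is used only at levels with $2^s\le1/(36\theta_m)$. If it is used at all, then $\theta_m\le1$ and so $E_m^2\theta_m\le U$. The bounds~\eqref{eq:polynuc} for these levels form a geometric sequence of ratio at least $\sqrt2$, whose sum is at most four times its last term. The total contribution of $q_m$ is thus at most
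\[
128d\cdot3^mr^{m/2}E_m(36\theta_m)^{-(m-1)/2}
=384d\cdot2^{-(m-1)}\sqrt D\,E_m^2\theta_m
\le384d\cdot2^{-(m-1)}\sqrt D\,U.
\]
Summing over $m\ge2$ completes the proof.
\end{proof}

\subsection{Lower bounds}\label{sec:pflower}

\subsubsection{The nuclear norm spent on a set of rows}

Let $B$ be a set of rows and $\Omega_B$ the observed positions in those rows. Write $\X_{B^c}$ for $\X$ with the rows in $B$ set to zero. For every radius, the solution $\Xhat=\Xhat_\tau$ satisfies
\begin{equation}\label{eq:budget}
\|\Xhat\|_*\le\|\Xhat_{B^c}\|_*+\Lambda,\qquad\Lambda=b\sqrt{|B|\,|\Omega_B|}.
\end{equation}
Indeed, set the unobserved entries of $\Xhat$ in the rows $B$ to zero. This preserves the objective and the entrywise constraint, so by our choice of minimizer it cannot decrease the nuclear norm. The new matrix differs from $\Xhat_{B^c}$ by a matrix of rank at most $|B|$ and Frobenius norm at most $b\sqrt{|\Omega_B|}$. This proves~\eqref{eq:budget}.

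For the programs in Remark~\ref{rem:forms}, also replace the entries on $\Omega_B$ by the responses. The residual does not increase, and~\eqref{eq:budget} follows in the same way. We will use no other property of $\Xhat$.

\begin{lemma}\label{lem:test}
Suppose that $\Xhat$ satisfies~\eqref{eq:budget} and that each row of $\mP$ outside $B$ is constant. If $\mPsi\ne\mat0$ vanishes outside the rows $B$ and has zero row sums, then
\[
\langle\mPsi,\mP\rangle\le\Lambda\|\mPsi\|+\sqrt2\,\|\mPsi\|_F\|\Xhat-\mP\|_F.
\]
\end{lemma}

\begin{proof}
Normalize so that $\|\mPsi\|=1$, and let $\Q=\mPsi^T\mPsi$. Choose $\W$ vanishing on the rows $B$, with $\|\W\|\le1$ and $\langle\W,\Xhat\rangle=\|\Xhat_{B^c}\|_*$. Set $\V=\mPsi+\W(\I-\Q)$. Since $\mPsi^T\W=\mat0$ and $\mat0\preceq\Q\preceq\I$,
\[
\V^T\V\preceq\Q+(\I-\Q)^2\preceq\I.
\]
Hence $\|\Xhat\|_*\ge\langle\V,\Xhat\rangle=\|\Xhat_{B^c}\|_*+\langle\mPsi-\W\Q,\Xhat\rangle$, and~\eqref{eq:budget} gives $\langle\mPsi-\W\Q,\Xhat\rangle\le\Lambda$. The matrix $\Q$ annihilates constant vectors, so $\langle\W\Q,\mP\rangle=\langle\W,\mP\Q\rangle=0$. Therefore
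\[
\langle\mPsi,\mP\rangle\le\Lambda+\langle\mPsi-\W\Q,\mP-\Xhat\rangle.
\]
Finally, $\|\mPsi-\W\Q\|_F^2=\|\mPsi\|_F^2+\|\W\Q\|_F^2\le2\|\mPsi\|_F^2$.
\end{proof}

\subsubsection{Construction of the hard matrix}

We use block composition as in~\cite{Sh,SZ,LZ}. Let $N$ be a power of two, let $\mat H$ be an $N\times N$ Hadamard matrix, and put
\[
\G=\begin{pmatrix}\mat H&-\mat H\\-\mat H&\mat H\end{pmatrix}.
\]
This sign matrix has zero row and column sums, and its $N$ nonzero singular values equal $2\sqrt N$. Let $d_1$ and $d_2$ be multiples of $(2N)^t$. For $S\subset[t]$, form the Kronecker product of $t$ factors, of which the $l$th is $\G$ if $l\in S$ and the $2N\times2N$ all-ones matrix otherwise. Take the Kronecker product with one more all-ones matrix to obtain a $d_1\times d_2$ sign matrix $\G_S$. These matrices have the following properties.
\begin{enumerate}
\item[(G1)] $\G_S$ is the entrywise product of the matrices $\G_{\{l\}}$, $l\in S$. Its rows sum to zero if $S\ne\emptyset$.
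\item[(G2)] If $S\ne S'$, then $\G_S^T\G_{S'}=\mat0$ and $\G_S\G_{S'}^T=\mat0$.
\item[(G3)] $\G_S$ has $N^{|S|}$ nonzero singular values, each equal to $N^{-|S|/2}\sqrt{d_1d_2}$.
\end{enumerate}

\begin{lemma}\label{lem:hard}
Let $t\ge m\ge1$, $h\ge0$ and $|x|+th\le\alpha$. Put
\[
F(z)=\phi\big(x+h(z_1+\dots+z_t)\big),\qquad w^2=\sum_{|S|\ge m}\widehat F(S)^2.
\]
Let $N$ be a power of two and $\theta=\min\{1,r/N\}$. Suppose that $32b^2\theta D\le w^2N^m$ and $d\ge(2N)^{t+1}$. Then there is $\M\in K$ of rank at most $tN+1$ such that, with probability at least $3/4$,
\[
\|\Xhat_\tau-\phi(\M)\|_F^2\ge\frac{\theta w^2d^2}{32}\qquad\text{for all }\tau\ge0.
\]
\end{lemma}

\begin{proof}
Let $d_1\le\theta d$ and $d_2\le d$ be the largest such multiples of $(2N)^t$. Since $\theta d\ge d/N\ge(2N)^t$, we have $d_1\ge\theta d/2$ and $d_2\ge d/2$. Let $\M$ equal $x\G_\emptyset+h\sum_l\G_{\{l\}}$ in its upper left $d_1\times d_2$ block, and zero elsewhere. Its rank is at most $tN+1$, its entries are at most $\alpha$ in modulus, and by (G3),
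\[
\|\M\|_*\le(|x|+th\sqrt N)\sqrt{d_1d_2}\le\alpha d\sqrt{\theta N}\le\alpha\sqrt r\,d.
\]
So $\M\in K$. By (G1), $\mP$ equals $\sum_S\widehat F(S)\G_S$ on the block and $\phi(0)$ elsewhere. Let $\mPsi$ equal $\sum_{|S|\ge m}\widehat F(S)\G_S$ on the block and zero elsewhere. Its rows sum to zero, and (G2) and (G3) give
\[
\langle\mPsi,\mP\rangle=\|\mPsi\|_F^2=w^2d_1d_2,\qquad\|\mPsi\|\le N^{-m/2}\|\mPsi\|_F.
\]

Let $B$ be the first $d_1$ rows. By Markov's inequality, $|\Omega_B|\le4d_1D$ with probability at least $3/4$. On this event $\Lambda\le2bd_1\sqrt D$. Using Lemma~\ref{lem:test} and then $d_1\le2\theta d_2$, we obtain
\[
\sqrt2\,\|\Xhat_\tau-\mP\|_F\ge w\sqrt{d_1d_2}-2bd_1\sqrt{D/N^m}
\ge\sqrt{d_1d_2}\Big(w-2b\sqrt{2\theta D/N^m}\Big)\ge\frac w2\sqrt{d_1d_2}.
\]
Squaring and using $d_1d_2\ge\theta d^2/4$ proves the lemma.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:rank}}

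In both cases we apply Lemma~\ref{lem:hard} with $t=m$ and with $x,h$ attaining $\omega_m$. Then $w=\omega_m\le b$.

For the theorem, put $R=32rb^2D/\omega_m^2>1$, and let $N$ be the least power of two with $N^{m+1}\ge R$. Since $\theta\le r/N$, we have $32b^2\theta D\le\omega_m^2N^m$. Since $N\le2R^{1/(m+1)}$, we have $(2N)^{m+1}\le4^{m+1}R\le d$ and
\[
\frac rN\ge\frac1{2\sqrt{32}}\Big(\frac{\omega_m^2r^m}{b^2D}\Big)^{\frac1{m+1}}.
\]
The theorem follows because $2\sqrt{32}<12$.

For the corollary, let $N$ be the largest power of two with $mN+1\le r$. Then $r/(4m)\le N\le r$ and $\theta=1$, so the hypotheses of Lemma~\ref{lem:hard} hold. For the last assertion, the terms of $U$ with index above $m$ are at most $E_{m+1}^2$. The finitely many other terms, and $\sqrt{r/D}$, tend to zero when $D/r^m\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

For fixed $r$ and large $D$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
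\begin{align}
\risk(D)&\le CD^{-1/2}+C\sup_{m\ge2}E_m^{2-\frac2{m+1}}D^{-\frac1{m+1}},\label{eq:up}\\
\risk(D)&\ge c\,\omega_m^{2+\frac2{m+1}}D^{-\frac1{m+1}}\qquad\text{whenever }4^m\le\omega_m^2D,\label{eq:low}
\end{align}
with constants independent of $m$. The condition in~\eqref{eq:low} lets us take $d=O(D^2)$ in Theorem~\ref{thm:lower}, which is within the range of~\eqref{eq:risk}.

If $\phi$ has degree $k$, then $E_m=0$ for $m>k$ and $\omega_k>0$. If $\phi$ is not a polynomial, then~\eqref{eq:low} applies to each fixed $m$ once $D$ is large. This proves (a).

Next suppose that $E_m=O(e^{-am})$. The supremum in~\eqref{eq:up} is then at most a constant times
\[
\sup_m\exp\Big(-2a(m+1)-\frac{\log D}{m+1}\Big)\le\exp\big(-2\sqrt{2a\log D}\big).
\]
With Bernstein's theorem, this gives the upper bounds in (b) and (c).

Conversely, suppose that $\risk(D)=O(e^{-a\sqrt{\log D}})$. We claim that
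\begin{equation}\label{eq:omegadecay}
\omega_m=O(e^{-a^2m/8}).
\end{equation}
It suffices to consider large $m$ with $\omega_m\ge e^{-a^2m/8}$. Take $\log D=a^2(m+1)^2/4$. Then~\eqref{eq:low} applies and $\omega_m^{2/(m+1)}\ge e^{-a^2/4}$. Hence $\omega_m^2e^{-a^2(m+1)/4}=O(e^{-a^2(m+1)/2})$, which proves the claim. If it holds for every $a$, then $E_m^{1/m}\to0$ by~\eqref{eq:whitney}, and $\phi$ is entire. This completes (c).

For small $a$, the factor $2^m$ in~\eqref{eq:whitney} is too costly, and we finish (b) with the following lemma.

\begin{lemma}\label{lem:analytic}
If $\omega_m$ decays exponentially, then $\phi$ is analytic on $(-\alpha,\alpha)$.
\end{lemma}

\begin{proof}
Extend $\phi$ by zero. We use the FBI criterion~\cite[Chapter V]{BCH}: a bounded, compactly supported function $\phi$ is analytic on an open set if, for some $\kappa,c,C>0$,
\begin{equation}\label{eq:fbi}
\Big|\int e^{-i\xi y}e^{-\kappa|\xi|(x-y)^2}\phi(y)\,dy\Big|\le Ce^{-c|\xi|}
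\end{equation}
for all real $\xi$ and all $x$ in that set. (A dilation reduces this to the usual case $\kappa=1$.)

Fix $\delta\in(0,\alpha/2)$ and a small $\epsilon\in(0,1)$. Let $|x|<\alpha-2\delta$ and let $|\xi|$ be large. Put
\[
h=\frac\pi{2|\xi|},\qquad m=\Big\lfloor\frac\delta{2h}\Big\rfloor,\qquad k=\lceil\epsilon m\rceil,\qquad u(y)=e^{-i\xi y}\phi(y).
\]
Let $\rho$ be the centered Gaussian density of variance $v=e^2\delta h$. To prove~\eqref{eq:fbi}, it suffices to show that $|\rho*u(x)|$ is exponentially small in $m$, uniformly in $x$.

Let $T$ be the average of the shifts by $h$ and $-h$. For $z=\pm1$ we have $e^{-i\xi hz}=-i\,\mathrm{sign}(\xi)z$. Hence $|T^mu(y)|\le\omega_m$ when $|y|+mh\le\alpha$, while $|T^mu|\le b$ everywhere. If $|x'-x|\le kh$, the first bound applies to all $y$ within $\delta$ of $x'$. The Gaussian tail bound then gives
\begin{equation}\label{eq:smallT}
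|\rho*T^mu(x')|\le\omega_m+2be^{-m/e^2}.
\end{equation}

We now use the polynomial identity
\[
1=T^m\sum_{j<k}\binom{m+j-1}j(1-T)^j+(1-T)^k\sum_{j<m}\binom{k+j-1}jT^j.
\]
For a scalar $T\in(0,1)$, it says that a coin with heads probability $T$ reaches either $m$ heads or $k$ tails first. In each sum the binomial coefficients total at most $\binom{m+k}k\le(2em/k)^k$. Apply the identity to $\rho*u$ at $x$.

For $j<k$, the operator $(1-T)^j$ combines shifts of length at most $kh$, with total absolute weight at most $2^k$. By~\eqref{eq:smallT}, the first term contributes at most $(4e/\epsilon)^k(\omega_m+2be^{-m/e^2})$.

For the second term, write $\rho$ as the $k$-fold convolution of a Gaussian density $\rho_1$ of variance $v/k$. Then
\[
\|(1-T)\rho_1\|_{L^1}\le\frac{h^2}2\|\rho_1''\|_{L^1}\le\frac{kh^2}v\le\frac k{2e^2m}.
\]
So the second term contributes at most $b(2em/k)^k(k/(2e^2m))^k=be^{-k}$. Since $\epsilon\log(4e/\epsilon)\to0$ as $\epsilon\to0$, both contributions decay exponentially in $m$ when $\epsilon$ is small enough.
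\end{proof}

\subsection{Proof of Corollary~\ref{cor:models}}

\paragraph{Part (a).}
In all three models, $\phi$ is analytic on the real line and $\phi'$ extends to a meromorphic function on $\mathbb C$ with a pole. For least squares this is clear, since the logistic function has poles at the odd multiples of $i\pi$ and the thresholds $t_k$ are distinct. For the logistic likelihood on probit bits, $\phi'=f'/(f(1-f))$, where $f$ is entire and $f'$ has no zeros. By Picard's theorem $f$ takes one of the values $0$ and $1$, so $\phi'$ has a pole.

We claim that $\liminf E_m^{1/m}>0$. We use the following consequence of the two-constants theorem~\cite{Ra}. If $v_m$ are holomorphic on a domain, the functions $|v_m|^{1/m}$ are locally uniformly bounded, and they tend to zero uniformly on a segment, then they tend to zero locally uniformly in the domain.

Suppose that $E_m^{1/m}\to0$ along a subsequence, and let $p_m$ be the best approximations. By~\eqref{eq:bern} and Cauchy's estimate, $p_m$ and $p_m'$ grow at most exponentially in $m$ on compact sets. Apply the preceding fact to $p_m-\phi$ in a neighborhood of $[-\alpha,\alpha]$. Cauchy's estimate then gives $|p_m'-\phi'|^{1/m}\to0$ uniformly on the interval. Apply the fact again, to $p_m'-\phi'$ on the plane with the poles removed. It follows that $p_m'\to\phi'$ uniformly on a small circle around a pole $z_0$, say of order $k$. But the integral of $(z-z_0)^{k-1}p_m'$ over this circle is zero, and that of $(z-z_0)^{k-1}\phi'$ is not. This proves the claim.

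Together with Bernstein's theorem and~\eqref{eq:whitney}, the claim shows that $E_m$ and $\omega_m$ are both $e^{-\Theta(m)}$. The lower bound follows from~\eqref{eq:low} with $m=\lceil\sqrt{\log D}\rceil$, and the upper bound from Theorem~\ref{thm:class}(b).

\paragraph{Part (b).}
Here $\phi$ is entire and $|\phi(z)|\le Ce^{C|z|^2}$. Cauchy's estimate on the circle of radius $\sqrt m$, applied to the Taylor series, gives $E_m\le\exp(-\frac m2\log m+O(m))$. For a matching lower bound we use
\[
\phi(x)=\frac2\pi\int_0^\infty\sin(\xi x)\,e^{-\sigma^2\xi^2/2}\,\frac{d\xi}\xi.
\]
For odd $m$, taking $x=0$ and $h=\alpha/m$ in the definition of $\omega_m$ yields
\[
\omega_m\ge\frac2\pi\int_0^\infty\sin^m(\alpha\xi/m)\,e^{-\sigma^2\xi^2/2}\,\frac{d\xi}\xi.
\]
The integrand is nonnegative up to $\pi m/\alpha$, and the rest of the integral is $O(e^{-cm^2})$. For large $m$, the sine is at least $\alpha/(2\sqrt m)$ on $[\sqrt m,2\sqrt m]$. Hence $\omega_m\ge\exp(-\frac m2\log m-O(m))$ for large odd $m$.

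Inserting these estimates into~\eqref{eq:up} and~\eqref{eq:low}, we must in both cases minimize
\[
m\log m+\frac{\log D}{m+1}+O(m).
\]
An odd $m\sim\sqrt{2\log D/\log\log D}$ gives the value $(1+o(1))\sqrt{2\log D\log\log D}$ and satisfies the condition in~\eqref{eq:low}. No $m$ does asymptotically better. If $m\le\sqrt{\log D}/\log\log D$, the middle term is already of larger order. Otherwise $\log m\ge(\frac12-o(1))\log\log D$, and the inequality of arithmetic and geometric means applies.

\paragraph{Part (c).}
By Jackson's theorem, the supremum in~\eqref{eq:up} is at most $C\sup_mm^{-2}D^{-1/(m+1)}=O((\log D)^{-2})$.

For the lower bound, we apply Lemma~\ref{lem:hard} with
\[
k=\lceil\log D\rceil,\quad t=2k+2,\quad m=k+2,\quad x=1,\quad h=\min\{1,\alpha-1\}/t,\quad N=4.
\]
Then $F=1+\frac h2(s-|s|)$, where $s=z_1+\dots+z_t$. For an even integer $j$, the quantity $\frac14(|j+2|-2|j|+|j-2|)$ is $1$ if $j=0$ and $0$ otherwise. So the Fourier terms of $F$ that contain both $z_{t-1}$ and $z_t$ sum to $-\frac h2z_{t-1}z_tJ$, where $J$ is the indicator of $z_1+\dots+z_{2k}=0$.

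Since $z_1\cdots z_{2k}J=(-1)^kJ$, complementary subsets of $[2k]$ have coefficients of equal modulus in $J$. Thus at least half of $\sum_S\widehat J(S)^2=\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ comes from sets of size at least $k$. It follows that
\[
w^2\ge\frac{h^2}{16\sqrt k}\ge c(\log D)^{-5/2}.
\]
For large $D$ we have $w^24^m\ge32b^2D$, because $\log4>1$. We may take $d=8^{2k+3}$, which lies between $D$ and $e^D$. Since $\theta\ge1/4$, the lemma gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:sign}}

For both links, $\phi=2f-1$ is odd, increasing, and strictly concave on $[0,\alpha]$. For $0<\gamma\le\alpha/4$, write
\[
F(z)=\phi\Big(\frac\alpha2-\gamma+\frac\alpha4(z_1+z_2)\Big)=c_0+c_1(z_1+z_2)+c_2z_1z_2.
\]
With $a_j=\phi(j\alpha/2-\gamma)$, we have $c_1=(a_2-a_0)/4$ and $c_2=(a_0-2a_1+a_2)/4$. Monotonicity gives $|c_2|\le c_1\le1/2$ and $c_1>0$. As $\gamma\to0$, the value $a_0$ tends to zero and $c_2$ tends to a negative limit. Fix $\gamma$ so small that $c_2<0$ and
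\[
\Delta:=c_0-2c_1=a_0-c_2>0.
\]

Construct the matrices $\G_S$ with $t=2$, $d_1=d/2$ and $d_2=d$, and let $\widetilde\G_S$ be $\G_S$ stacked on $-\G_S$. These $d\times d$ matrices still satisfy (G2) and (G3). Set
\[
\M=\Big(\frac\alpha2-\gamma\Big)\widetilde\G_\emptyset+\frac\alpha4\big(\widetilde\G_{\{1\}}+\widetilde\G_{\{2\}}\big).
\]
Its rank is at most $r$ and its entries have modulus between $\gamma$ and $\alpha$. Call a position \emph{marginal} if it corresponds to $z=(-1,-1)$. There are $d^2/8$ marginal positions in the top half, where $\M$ equals $-\gamma$, and $d^2/8$ in the bottom half, where it equals $\gamma$. Since $\phi$ is odd, $\mP=\sum_Sc_{|S|}\widetilde\G_S$.

Let $\X^\star$ be the Euclidean projection of $\mP$ onto $\{\|\X\|_*\le\tau d\}$. It is obtained by soft thresholding the singular values at some level $\lambda d\ge0$, and the constraint is active if $\lambda>0$. By (G2) and (G3),
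\[
\X^\star=\sum_Sc_{|S|}'\widetilde\G_S,\qquad c_j'=\mathrm{sign}(c_j)\,(|c_j|-\lambda N^{j/2})_+,\qquad c_0'+2\sqrt Nc_1'+N|c_2'|\le\tau.
\]
The entries of $\X^\star$ have modulus at most $c_0+2c_1+|c_2|=a_2+2|c_2|\le2$, so $\X^\star$ is feasible for~\eqref{eq:program}.

We must have $c_1'>0$. Otherwise $\lambda>0$ and $c_2'=0$, which would give $\tau=c_0'<1$. Consequently
\[
c_0'-2c_1'\ge c_0-\lambda-2(c_1-\lambda\sqrt N)\ge\Delta.
\]
We may assume that $\tau/\sqrt D\le\Delta/6$, since otherwise the claimed bound is trivial for large $C$. As $\sqrt D\le r\le3N$, this gives $|c_2'|\le\tau/N\le\Delta/2$. Thus $\X^\star$ is at least $\Delta/2$ at the marginal positions where $\M=-\gamma$, and at most $-\Delta/2$ at those where $\M=\gamma$.

For the squared loss, $\mathcal E(\X)-\mathcal E(\mP)=d^{-2}\|\X-\mP\|_F^2$. The projection inequality and Lemma~\ref{lem:erm} therefore give
\[
\E\|\Xhat_\tau-\X^\star\|_F^2\le\E\|\Xhat_\tau-\mP\|_F^2-\|\X^\star-\mP\|_F^2\le\frac{C\tau d^2}{\sqrt D}.
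\]
So the expected number of marginal positions at which $\Xhat_\tau$ fails to have the sign of $\X^\star$ is at most $4C\tau d^2/(\Delta^2\sqrt D)$. At every other marginal position its sign is opposite to that of $\M$. This proves the bound with $1/4$. A positive threshold still misclassifies those positions in the bottom half, and a negative threshold those in the top half, which gives $1/8$.

Finally, each sign error of the maximum likelihood estimate contributes at least $\gamma^2$ to its squared error. The last assertion thus follows from~\eqref{eq:curv} and Lemma~\ref{lem:erm}, applied to the correct likelihood with $\A=\M$ and $\tau=\alpha\sqrt r$. \qed

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem{AHW} P.~Auer, M.~Herbster, and M.~K. Warmuth. Exponentially many local minima for single neurons. In \emph{NIPS}, 1995.

\bibitem{BCH} S.~Berhanu, P.~D. Cordaro, and J.~Hounie. \emph{An Introduction to Involutive Structures}. Cambridge University Press, 2008.

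\bibitem{BJ} S.~A. Bhaskar and A.~Javanmard. 1-bit matrix completion under exact low-rank constraint. arXiv:1502.06689, 2015.

\bibitem{Br} D.~R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L.~Lehmann}. Wadsworth, 1983.

\bibitem{Bu} S.~Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250, 2024.

\bibitem{CZ} T.~T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. \emph{J. Mach. Learn. Res.}, 14, 2013.

\bibitem{Ch} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 43, 2015.

\bibitem{DPBW} M.~A. Davenport, Y.~Plan, E.~van den Berg, and M.~Wootters. 1-bit matrix completion. \emph{Inf. Inference}, 3, 2014. Numbering follows arXiv:1209.3672.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

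\bibitem{FS} R.~Foygel and N.~Srebro. Concentration-based guarantees for low-rank matrix reconstruction. In \emph{COLT}, 2011.

\bibitem{GBW} R.~Ganti, L.~Balzano, and R.~Willett. Matrix completion under monotonic single index models. In \emph{NIPS}, 2015.

\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.

\bibitem{HKKR} H.~Helson, J.-P. Kahane, Y.~Katznelson, and W.~Rudin. The functions which operate on Fourier transforms. \emph{Acta Math.}, 102, 1959.

\bibitem{KMS} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem{KLMS} O.~Klopp, J.~Lafond, E.~Moulines, and J.~Salmon. Adaptive multinomial matrix completion. \emph{Electron. J. Stat.}, 9, 2015.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

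\bibitem{LZ} T.~Lee and S.~Zhang. Composition theorems in communication complexity. In \emph{ICALP}, 2010.

\bibitem{LD} K.-C. Li and N.~Duan. Regression analysis under link violation. \emph{Ann. Statist.}, 17, 1989.

\bibitem{PV} Y.~Plan and R.~Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{Ra} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Seg} Y.~Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.}, 9, 2000.

\bibitem{Se} B.~Sendov. On the theorem and constants of H.~Whitney. \emph{Constr. Approx.}, 3, 1987.

\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem{Sh} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40, 2011.

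\bibitem{SZ} Y.~Shi and Y.~Zhu. Quantum communication complexity of block-composed functions. \emph{Quantum Inf. Comput.}, 9, 2009.

\bibitem{TXSS} T.~Teshima, M.~Xu, I.~Sato, and M.~Sugiyama. Clipped matrix completion: A remedy for ceiling effects. In \emph{AAAI}, 2019.

\bibitem{UT} M.~Udell and A.~Townsend. Why are big data matrices approximately low rank? \emph{SIAM J. Math. Data Sci.}, 1, 2019.

\bibitem{XZWSS} Y.~Xiang, T.~Zhang, X.~Wang, A.~Shojaie, and N.~Simon. On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874, 2021.

\bibitem{Xu} J.~Xu. Rates of convergence of spectral methods for graphon estimation. In \emph{ICML}, 2018.

\bibitem{YS} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
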